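# Decentralized Federated Averaging on Identical Data: An Exact Stepsize Threshold and an Exponential Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated averaging with momentum (DFedAvgM), clients alternate local heavy-ball steps with gossip. The best nonconvex guarantees for methods of this type deteriorate with the spectral gap $1-\lambda$, even when all clients sample from one distribution. We show that, in the worst case, this deterioration is real. For every mixing matrix we find the exact stepsize threshold for consensus. Below it, clients agree up to the noise level. Above it, there is a smooth loss on which arbitrarily weak noise keeps every client, and the average model, away from stationarity forever. Put $N=L\Delta/\epsilon^2$. For weak noise, high accuracy and boundedly many local steps, the best tuning with stepsize at most $1/L$ then needs $(1/(1-\lambda)+\mathcal O(1))N$ rounds. On vertex-transitive networks of any size, the complexity is $\Theta(N)$ plus the time gossip needs to reduce variance by $e^{-\Theta(N)}$, provided that the noise is at most $\epsilon$ and no parameter is exponentially extreme in $N$. On a long ring with constant effective stepsize at most $1/L$, every client can need $e^{\Omega(N)}$ rounds, although it would need only $\mathcal O(N)$ steps alone.

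## 1 Introduction

Sun, Li and Wang [1] proposed DFedAvgM as a serverless form of federated averaging [2]. Each of $m$ clients takes $K$ stochastic heavy-ball steps, averages its model with those of its neighbors, and resets its momentum. For $K=1$, this is decentralized SGD (DSGD) [3]. The stepsize condition in [1] does not involve the graph. Yet the same paper reports that on a ring with IID CIFAR10 data, training stops converging when the number of local epochs grows.

Identical data should be the easy case, since no client needs anything from the others. For $L$-smooth nonconvex losses with initial gap $\Delta$ and noise level $\sigma$, the best bound we know for DSGD is due to Takezawa, Koloskova and Stich [5], who refine [4]. On identical data, it bounds the squared gradient over $T$ rounds by

$$\mathcal O\bigg(\sqrt{\frac{L\Delta\sigma^2}{mT}}+\Big(\frac{L^2\Delta^2\sigma^2}{mT^2}\sum_{k\ge2}\frac{\lambda_k^2}{1-\lambda_k^2}\Big)^{1/3}+\frac{L\Delta}{(1-\lambda)T}\bigg).\tag{1}$$

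The last term survives however small the noise is, although all clients coincide when $\sigma=0$. For convex losses, the gap can be avoided, and gossip attains the rate of training alone [5, Proposition 2]. This raises two questions. 1) *Can tuning the stepsize, the momentum and the local steps remove the last term of (1)?* 2) *Can gossip among identical clients be slower than no communication?*

### 1.1 Our Contributions

The answers are no and yes. Let $N=L\Delta/\epsilon^2$, where $\epsilon$ is the target gradient norm.

- **On every network**, consensus has the threshold $\lambda A=1$, where $A$ is the factor by which one round of local training can expand distances (Theorem 1). For weak noise, high accuracy, bounded $K$ and stepsize at most $1/L$, the optimal number of rounds is within $16N$ of $N/(1-\lambda)$ (Proposition 1).

- **On vertex-transitive networks**, we give upper and lower bounds for all network sizes and all $N$ above an absolute constant (Theorem 2). For $\sigma\le\epsilon$, they agree up to constant factors in $N$. The lower bound allows prescribed schedules with arbitrarily large steps, under mild conditions that exclude exponentially extreme parameters. The upper bound, for smooth sample losses, improves on (1) for very large networks.

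- **On the ring**, with constant parameters, effective stepsize at most $1/L$ and the same mild conditions, every client can remain nonstationary for $\min\{cNm^2,e^{cN}\}$ rounds (Theorem 3).

### 1.2 More Related Works

**Topology with identical data.** Neglia et al. [7] and Vogels, Hendrikx and Jaggi [6] observe that the spectral gap predicts practice poorly, and give finer convex analyses. In [5] it is remarked that nonconvex clients on a disconnected graph may reach different stationary points, whose average need not be stationary. Our graphs are connected, and in Theorems 1 and 3 the clients themselves are nonstationary.

**Lower bounds.** The network terms in the nonconvex lower bounds of [8], [9] come from giving different functions to distant clients. The transient time of DSGD for convex losses is studied in [10]. Fitting a hard function to a known stepsize schedule is an idea we take from Drori and Shamir [11].

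**Synchronization.** Comparing local expansion with network contraction is the classical test for synchronization of coupled systems [12], [13], and Theorem 1(a) is an argument of that kind. Persistent nonconstant states on rings are familiar for oscillators [14]. Our task is to reach and sustain such states from a common starting point, with IID samples and a single loss whose total decrease is at most $\Delta$.

### 1.3 Organization

Sections 2 and 3 fix the problem and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 discusses their limits.

### 1.4 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a matrix $\mathbf X$ with $m$ rows, put $|\mathbf X|=\|\mathbf X\|_F/\sqrt m$. We write $h[\mathbf X]$ for the entrywise application of $h$. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

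## 2 Problem Formulation and Assumptions

All clients minimize $f(\mathbf x)=\mathbb E F(\mathbf x;\xi)$, using independent samples from one distribution. The dimension is unrestricted.

**Assumption 1.** Every $F(\cdot;\xi)$ is $L$-smooth.

**Assumption 2.** $\mathbb E\|\nabla F(\mathbf x;\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$ for all $\mathbf x$.

**Assumption 3.** $f(\mathbf 0)-\inf f\le\Delta$.

An *instance* is a problem that satisfies these assumptions. Our hard instances also have bounded gradients, so they meet the assumptions of [1] with zero heterogeneity.

**Definition 1 (Mixing matrix).** A mixing matrix $\mathbf W=[w_{ij}]\in\mathbb R^{m\times m}$, $m\ge2$, is symmetric and stochastic, has a positive diagonal, and has a connected graph. It is *vertex-transitive* if the permutations of the clients that preserve $\mathbf W$ act transitively.

Rings, tori and hypercubes with uniform weights are vertex-transitive. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbf W$, and put

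$$\lambda=\max_{k\ge2}|\lambda_k|,\qquad q(t)=\frac1m\sum_{k\ge2}\lambda_k^{2t},\qquad \tau(n)=\min\{t\ge0:q(t)\le e^{-n}\}.$$

Thus $q(t)$ is the mean squared disagreement left by $t$ gossip rounds applied to independent unit-variance inputs. In the vertex-transitive case, $q(t)=(\mathbf W^{2t})_{ii}-1/m$.

## 3 DFedAvgM and Its Amplification Factor

The parameters are $\eta>0$, $\theta\in[0,1)$ and $K\ge1$. All clients start at $\mathbf x^0(i)=\mathbf 0$. In round $t$, client $i$ sets $\mathbf y^{-1}(i)=\mathbf y^0(i)=\mathbf x^t(i)$ and computes

$$\mathbf y^{k+1}(i)=\mathbf y^k(i)-\eta\mathbf g^k(i)+\theta\big(\mathbf y^k(i)-\mathbf y^{k-1}(i)\big),\qquad \mathbf x^{t+1}(i)=\sum_jw_{ij}\mathbf y^K(j).$$

Here $\mathbf g^k(i)$ is a fresh sample gradient at the *query point* $\mathbf y^k(i)$, for $0\le k<K$. A *schedule* is a deterministic sequence $(\eta_t,\theta_t,K_t)$ used in place of constant parameters. We write $\bar{\mathbf x}^t$ for the average model, and put $\Xi_t=\frac1m\sum_i\mathbb E\|\mathbf x^t(i)-\bar{\mathbf x}^t\|^2$.

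With $[k]=1+\theta+\dots+\theta^{k-1}$, the local recursion unrolls to

$$\mathbf y^k=\mathbf y^0-\eta\sum_{j<k}[k-j]\,\mathbf g^j.\tag{2}$$

The *effective stepsize* is $\Gamma=\eta\sum_{k=1}^K[k]\in[\eta,\eta K^2]$. The *amplification factor* at curvature $\mu\ge0$ is $A(\mu)=A_K$, where

$$A_0=1,\qquad A_k=1+\eta\mu\sum_{j<k}[k-j]A_j.$$

One round of local training on $-\mu x^2/2$ multiplies $x$ by $A(\mu)$. For $\theta=0$, $A(\mu)=(1+\eta\mu)^K$. In general, $A_k$ is nondecreasing in $k$, and $A(\mu)=1+\Gamma\mu+\cdots$ is a polynomial with nonnegative coefficients. Induction gives $A(\mu)\le1/(1-\Gamma\mu)$ when $\Gamma\mu<1$.

Fix a bound $\bar K$. The *round complexity* $T^*$ is the least $T$ for which some constant parameters with $\eta\le1/L$ and $K\le\bar K$ give $\min_{t\le T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\epsilon^2$ on every instance. This is the stationarity criterion of [1].

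## 4 Convergence Analysis

We begin with arbitrary networks.

**Theorem 1 (Threshold).** Let $\mathbf W$ be any mixing matrix, let $(\eta,\theta,K)$ be constant, and put $A=A(L)$.

(a) If $\lambda A<1$, then every instance has $\Xi_t\le\Gamma^2\sigma^2/(1-\lambda^2A^2)$ for all $t$. If also $\Gamma L\le1/8$, which is automatic when $\lambda\ge8/9$, then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{4\Delta}{\Gamma T}+\frac{256\,\Gamma L\sigma^2}{1-\lambda^2A^2}.$$

(b) If $\lambda A>1$, then for every $\beta>0$ there is $N_0=N_0(\mathbf W,\eta L,\theta,K,\beta)$ with the following property. Whenever $\sigma\ge\beta\epsilon$ and $N\ge N_0$, there is an instance on which, with probability at least $1/2$,
$$\|\nabla f(\bar{\mathbf x}^t)\|\ge2\epsilon\quad\text{and}\quad\|\nabla f(\mathbf x^t(i))\|\ge2\epsilon\qquad\text{for all }i\text{ and all }t\ge0.$$

For DSGD the threshold is $\eta L=(1-\lambda)/\lambda$. Since $A\ge1+\Gamma L$, neither momentum nor local steps permit a larger effective stepsize. This determines the leading constant in the complexity.

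**Proposition 1.** For every $\mathbf W$ and $\bar K$ there is $\beta_0>0$ such that, for each fixed ratio $\sigma/\epsilon\in(0,\beta_0]$ and all sufficiently large $N$,
$$\Big|\frac{T^*}{N}-\frac1{1-\lambda}\Big|\le16.$$

The value of $N_0$ in our proof is at least $m^m$. On symmetric networks, a different construction removes this restriction and also handles schedules.

**Theorem 2 (All network sizes).** There are absolute constants $c,C$ such that the following hold for every vertex-transitive $\mathbf W$ and every $N\ge C$.

(a) $T^*\le\tau(CN)+CN(1+\sigma^2/\epsilon^2)$, and DSGD attains this bound.

(b) Suppose that $\sigma/\epsilon$ and all positive entries of $\mathbf W$ are at least $e^{-cN}$. Take any schedule with $K_t\le e^{cN}$ and $\min\{\eta_0,\eta_1,\eta_2\}\ge e^{-cN}\sup_t\eta_t$. Then there is an instance with $\sup\|\nabla f\|\le C\epsilon$ on which, with probability at least $1/2$,
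$$\|\nabla f(\bar{\mathbf x}^t)\|\ge2\epsilon\qquad\text{for all }t<\max\{cN,\tau(cN)\}.$$

Assume the conditions of (b), together with $\sigma\le\epsilon$ and $\bar K\le e^{cN}$. Because $\lambda^{2t}/m\le q(t)\le\lambda^{2t}$, we get $T^*=\Theta(N/(1-\lambda))$ as soon as $N\ge C\log m$. On larger networks, the gap no longer determines the answer. For the ring with weights $1/3$, $q(t)=\Theta(t^{-1/2})$ for $1\le t\le m^2$. Hence

$$T^*=\Theta(Nm^2)\ \text{ if }N\ge C\log m,\qquad T^*=e^{\Theta(N)}\ \text{ if }C\le N\le c\log m.$$

Theorem 2 also shows that [1, Theorem 1] cannot hold as stated. For $K=1$, $\theta=0$, $\sigma\le\epsilon$ and gradients of size $\mathcal O(\epsilon)$, that theorem gives $\mathcal O(N^2+(1-\lambda)^{-2/3})$ rounds. On a ring with $N=C\log m$ this is $\mathcal O(m^{4/3})$, whereas $\Omega(m^2\log m)$ rounds are needed.

The exponential delay is not caused only by measuring the average model.

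**Theorem 3 (Every client on a ring).** There are absolute constants $c,C$ such that the following holds on the ring with $m\ge3$ clients and weights $1/3$. Let $N\ge C$ and $\sigma\ge e^{-cN}\epsilon$. Take constant parameters with $\Gamma L\le1$ and $K\le e^{cN}$. Then there is an instance on which, with probability at least $1/2$,
$$\|\nabla f(\mathbf x^t(i))\|\ge2\epsilon\qquad\text{for all }i\text{ and all }t\le\min\{cNm^2,e^{cN}\}.$$

If $\sigma\le\epsilon$, a client that ignores its neighbors reaches accuracy $\epsilon$ on the same instance in $\mathcal O(N)$ SGD steps [15].

## 5 Proofs

Each hard instance has a coordinate $z$, the *clock*, which all clients share. It supplies a large gradient in chosen rounds, at a cost in $\Delta$. Meanwhile, negative curvature amplifies a tiny disagreement whose network average is exactly zero. Once this disagreement is large, gossip keeps undoing the local progress, and gradients stay large at no further cost.

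We use the following rescaling throughout. The loss $(\hat\epsilon^2/\hat L)F(\hat L\mathbf x/\hat\epsilon;\xi)$ with stepsize $\eta$ has the same dynamics as $F$ with stepsize $\hat L\eta$. Relative to $F$, its gradients and noise are multiplied by $\hat\epsilon$, its smoothness by $\hat L$, and its gap by $\hat\epsilon^2/\hat L$.

### 5.1 Technical Lemmas

**Lemma 1.** For constant parameters and $A=A(L)$,
$$\Xi_{t+1}\le\lambda^2A^2(\Xi_t+\Gamma^2\sigma^2).\tag{3}$$
If $\kappa=\Gamma L\le1/8$ and $0<\alpha\le1/4$, then
$$\frac{1-4\kappa-\alpha}{T}\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{\Delta}{\Gamma T}+\frac8\alpha\Big(L^2\max_{t<T}\Xi_t+\kappa\sigma^2\Big).\tag{4}$$

**Lemma 2 (Clock).** Fix a schedule and finitely many *marked* times $0=t_0<t_1<\cdots$. There is a bounded $1$-smooth function $H:\mathbb R\to\mathbb R$ with $-1\le H'\le0$ whose noiseless iterates from $0$ are nondecreasing and have the following properties. Here $z^t$ is the iterate at the start of round $t$.

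(i) $H'(z^t)=-1$ at each marked time $t$.

(ii) $H(0)-\inf H\le1+\sum_j\min\{1,\sum_{t_j\le t<t_{j+1}}\Gamma_t\}$.

(iii) If $t$ is marked, every query other than the first of round $t$ is at distance at least $\frac12\min\{1,\eta_{t-1},\eta_t\}$ from $z^t$. For $t=0$, omit $\eta_{-1}$.

The next lemma turns IID noise into a prescribed disagreement. For $R\ge3$, put $\psi(r)=\max\{0,\min\{r,1,R-r\}\}$.

**Lemma 3.** Let $\mathbf W$ be vertex-transitive, let $n\ge1$, and let $H$ be a clock. Let $1\le s_1<\dots<s_J$ be marked times with $\eta_0,\eta_{s_j-1},\eta_{s_j}\ge e^{-9n}$. Let $\mathbf V_j=h_j[\mathbf W^{s_j}]$, where $h_j$ is odd and $C^2$, and $|h_j'|,|h_j''|\le\Lambda_j$ with $\Lambda_j\ge1$.

Then there is a loss in variables $(z,\mathbf a,\mathbf b_1,\dots,\mathbf b_J)$ with absolute smoothness constant, noise level at most $e^{-n}/4$, gradient norm at most $C\sqrt J$, and gap at most $H(0)-\inf H+JR+C$. With probability at least $1/2$, the following hold for this loss.

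(i) All clients follow the clock, and $\partial_zf=H'(z^t)$ at $\mathbf x^t(i)$ and at $\bar{\mathbf x}^t$.

(ii) Fix $j$ and drop the index. The block $\mathbf b$ is zero for $t\le s$. For $t>s$, as long as $\mathbf W^{t-s}\mathbf V\ne0$, the clients' blocks are the rows of
$$r_t\,\mathbf W^{t-s}\mathbf V\mathbf U/|\mathbf W^{t-s}\mathbf V|,$$
where $\mathbf U$ has orthonormal rows. Each block has norm $r_t$, and $\|\nabla_{\mathbf b}f(\mathbf x^t(i))\|=\psi(r_t)$.

(iii) The numbers $r_t$ are deterministic and do not depend on the choice of clock. They satisfy $e^{-Cn}|\mathbf W\mathbf V|/\Lambda\le r_{s+1}\le\Gamma_s$ and $r_{t+1}=\rho_tr_t^+$. Here $\rho_t=|\mathbf W^{t+1-s}\mathbf V|/|\mathbf W^{t-s}\mathbf V|\le1$, and
$$r_t\le r_t^+\le r_t+\Gamma_t,\qquad r_t^+\ge\min\{r_t+\Gamma_t\min(r_t,1),\,R-1\}.\tag{5}$$

The last two lemmas provide the matrices $\mathbf V$.

**Lemma 4.** Let $n\ge5$, and let $\mathbf W$ be vertex-transitive with positive entries at least $e^{-n}$. Suppose $T\ge1$ and $q(T)>e^{-n}$. Then $T\le e^{6n}$. Moreover, there is an odd $C^2$ function $h$ with $|h'|,|h''|\le e^{Cn}$ such that $\mathbf V=h[\mathbf W^2]$ has zero column sums, $|\mathbf V|\le2$, and $|\mathbf W^T\mathbf V|\ge e^{-7n}$.

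**Lemma 5.** There is an absolute constant $C_1\ge1$ with the following property. Let $\mathbf W$ be the ring with weights $1/3$, and let $\mathbf S$ be the cyclic shift. Take integers $\ell\ge C_1$ and $k\ge\max\{C_1,\log\ell\}$, with $m\ge10\ell$. Put $s=k\ell^2$ and $\mathbf V=\big((2\mathbf I-\mathbf S^\ell-\mathbf S^{-\ell})/4\big)^k$.

(i) $|\mathbf W^j\mathbf V|\ge e^{-C_1k}$ for $j\le4s$. The ratio $|\mathbf W^{j+1}\mathbf V|/|\mathbf W^j\mathbf V|$ is at most $1-1/(C_1\ell^2)$ for $j\le4s$, and at least $1-C_1/\ell^2$ for $j\ge s/2$.

(ii) $\mathbf V=h[\mathbf W^s]$ for an odd $C^2$ function $h$ with $|h'|,|h''|\le e^{C_1k}$.

### 5.2 Proof of Technical Lemmas

#### 5.2.1 Proof of Lemma 1

Let $\Phi(\mathbf x)$ be the random result of local training from $\mathbf x$, and let $M(\mathbf x)=\mathbb E\Phi(\mathbf x)$. Any sequence with $d_k\le d+\eta L\sum_{j<k}[k-j]d_j$ satisfies $d_k\le dA_k$. Using (2), apply this to three quantities: the distance between two runs with the same samples, the $L^2$ distance from the noiseless run, and $\mathbb E\|\mathbf y^k-\mathbf x\|$. We find that $M$ is $A$-Lipschitz, and that

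$$\mathbb E\|\Phi(\mathbf x)-M(\mathbf x)\|^2\le A^2\Gamma^2\sigma^2,\qquad \mathbb E\|\mathbf y^k-\mathbf x\|\le A\Gamma(\|\nabla f(\mathbf x)\|+\sigma).\tag{6}$$

The mean squared distance of the trained models from their average is at most that from $M(\bar{\mathbf x}^t)$. The latter has expectation at most $A^2(\Xi_t+\Gamma^2\sigma^2)$. Gossip contributes the factor $\lambda^2$, which proves (3).

Now let $\kappa\le1/8$, so that $A\le2$. By (2) and (6),
$$\|M(\mathbf x)-\mathbf x+\Gamma\nabla f(\mathbf x)\|\le2\kappa\Gamma(\|\nabla f(\mathbf x)\|+\sigma).$$
Condition on the start of round $t$. Put $\mathbf g=\nabla f(\bar{\mathbf x}^t)$ and $D^2=\frac1m\sum_i\|\mathbf x^t(i)-\bar{\mathbf x}^t\|^2$. The increment of the average has variance at most $4\Gamma^2\sigma^2$. Its mean is $-\Gamma(\mathbf g+\mathbf e)$, where $\|\mathbf e\|\le2\kappa\|\mathbf g\|+r$ and $r=2LD+2\kappa\sigma$. Smoothness and Young's inequality give

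$$\begin{aligned}\frac{\mathbb Ef(\bar{\mathbf x}^{t+1})-f(\bar{\mathbf x}^t)}{\Gamma}&\le-\langle\mathbf g,\mathbf g+\mathbf e\rangle+\frac\kappa2\|\mathbf g+\mathbf e\|^2+2\kappa\sigma^2\\&\le-(1-4\kappa-\alpha)\|\mathbf g\|^2+\frac{r^2}\alpha+2\kappa\sigma^2.\end{aligned}$$

Use $r^2\le8L^2D^2+\kappa\sigma^2$ and sum over $t$. ∎

#### 5.2.2 Proof of Lemma 2

We take $H'(z)=-(1-\operatorname{dist}(z,P))_+$ for a set $P=\{0=p_0<p_1<\cdots\}$ chosen so that $z^{t_j}=p_j$. Since $H'\le0$, the iterates are nondecreasing.

Suppose $p_0,\dots,p_j$ are chosen. For $p\ge p_j$, run rounds $t_j,\dots,t_{j+1}-1$ from $p_j$ using the set $\{p_0,\dots,p_j,p\}$. The endpoint depends continuously on $p$ and lies in $(p_j,\,p_j+\sum_{t_j\le t<t_{j+1}}\Gamma_t]$. By the intermediate value theorem, it equals $p$ for some $p=p_{j+1}$. Adding points to the right of $p_j$ does not change $H'$ on $(-\infty,p_j]$, so earlier rounds are unaffected. This proves (i).

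The decrease of $H$ on $[p_j,p_{j+1}]$ is at most $\min\{1,p_{j+1}-p_j\}$, and after the last point it is $1/2$. This proves (ii).

For (iii), the step from $z^t$ has length $\eta_t$. If the preceding query is within $1/2$ of $z^t$, then $|H'|\ge1/2$ there, so the step from it has length at least $\eta_{t-1}/2$. Monotonicity covers all other queries. ∎

#### 5.2.3 Proof of Lemma 3

Let $\mathbf a,\mathbf b_j\in\mathbb R^{m^2}$, and let $\xi$ be uniform on the signed coordinate vectors of $\mathbb R^{m^2}$. With $c$ small, put

$$\omega=\tfrac12e^{-9n},\qquad\delta=\frac{ce^{-n}\omega^2}{\max\{1,\eta_0[K_0]\}},\qquad\alpha=\eta_0[K_0]\,\delta,\qquad\gamma_j=\frac{\alpha^2\omega^2}{\Lambda_j},$$

where $[K_0]$ is computed with $\theta_0$. Then $e^{-Cn}\le\alpha\le1/2$. Define

$$G_j=\gamma_j\,\chi\Big(\frac{z-z^{s_j}}\omega\Big)\,\chi\big(\|\mathbf a\|^2+\|\mathbf b_j\|^2\big)\sum_lb_{j,l}\,h_j(a_l/\alpha),$$

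$$f=H(z)-\sum_j\int_0^{\|\mathbf b_j\|}\psi(r)\,dr-\sum_jG_j,\qquad F(\cdot;\xi)=f-\delta\chi(z/\omega)\sin\langle\xi,\mathbf a\rangle.$$

*Regularity.* On the unit ball, the sum over $l$ has value and gradient of size $\mathcal O(\Lambda_j/\alpha)$. Its Hessian is block diagonal, with $2\times2$ blocks of norm $\mathcal O(\Lambda_j/\alpha^2)$. Hence $G_j$ and its first two derivatives are bounded by an absolute constant. By Lemma 2(iii), each $z$ activates at most two of the $G_j$. The radial terms are $1$-smooth and act on separate blocks. The noise term has mean zero, gradient at most $C\delta/\omega$, and Hessian at most $C\delta/\omega^2$. The stated bounds follow.

*Dynamics.* With probability at least $1-\binom m2/m^2\ge1/2$, the clients' first samples lie on distinct axes. Let $\mathbf U$ have these samples as rows. We argue by induction over the queries.

By Lemma 2(iii), the noise term acts only at the very first query, and there only on $\mathbf a$. Likewise, $G_j$ acts only at the first query of round $s_j$. At that query $\mathbf b_j=\mathbf 0$, so $G_j$ has zero gradient in $z$ and $\mathbf a$. The same is true at the average model. This proves (i), and shows that the $\mathbf a$-blocks at time $t\ge1$ are the rows of $\alpha\mathbf W^t\mathbf U$.

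Since $h_j$ is odd, $\nabla_{\mathbf b_j}G_j$ at that query of client $i$ is row $i$ of $\gamma_j\mathbf V_j\mathbf U$. Every matrix $\mathbf W^k\mathbf V_j$ is invariant under the symmetries of $\mathbf W$, so all its rows have norm $|\mathbf W^k\mathbf V_j|$. In particular, this gradient has norm $\gamma_j|\mathbf V_j|\le1$.

At later queries, the negative gradient in $\mathbf b_j$ points radially outward and has norm $\psi(\|\mathbf b_j\|)\le1$. By (2), local training therefore multiplies all clients' blocks by one common factor, which is at least $1$. This proves (ii).

In round $s_j$, the radius before gossip lies between $\eta_{s_j}\gamma_j|\mathbf V_j|$ and $\Gamma_{s_j}$. This gives the bounds on $r_{s+1}$. In a later round, let $r_t^+$ be the radius before gossip. If $r_t^+\le R-1$, then all query radii lie in $[r_t,R-1]$, where $\psi\ge\min(r_t,1)$. Now (5) follows from (2). The recursion for the radii does not involve $H$. ∎

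#### 5.2.4 Proof of Lemma 4

We first use a standard Nash-type path argument (cf. [16]). Put $2\iota=q(T)-q(T+1)$ and $\mathbf g=\mathbf W^T\mathbf e_1-\mathbf 1/m$. Then $\mathbf g$ sums to zero, $\|\mathbf g\|_1\le2$, and $\|\mathbf g\|^2=q(T)$. So $M=\|\mathbf g\|_\infty\ge q(T)/2$. After changing sign if necessary, some entry of $\mathbf g$ equals $M$.

A shortest path from that vertex to $\{i:g_i\le M/2\}$ has at most $4/M$ edges. On each edge, $(\mathbf W^2)_{ij}\ge w_{ii}w_{ij}\ge e^{-2n}$. By Cauchy–Schwarz,

$$2\iota=\sum_{i<j}(\mathbf W^2)_{ij}(g_i-g_j)^2\ge e^{-2n}M^3/16\ge e^{-6n}.$$

The differences $q(t)-q(t+1)$ are nonincreasing and sum to at most $1$. Hence $T\le e^{6n}$.

Let $p=(\mathbf W^2)_{ii}\ge2\iota$. Choose a smooth, odd, nondecreasing $h_0$ that vanishes on $[0,p-\iota]$, equals $1$ on $[p,\infty)$, and has its first two derivatives bounded by $C\iota^{-2}$. The rows of $h_0[\mathbf W^2]$ have a common sum $Z\ge1$. So $\boldsymbol\Pi=h_0[\mathbf W^2]/Z$ is symmetric and stochastic. Take $h(x)=h_0(x)/Z-x$. Then $\mathbf V=\boldsymbol\Pi-\mathbf W^2$ has zero column sums and $|\mathbf V|\le2$.

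If $\Pi_{ij}>0$, then
$$(\mathbf W^{2T})_{ii}-(\mathbf W^{2T})_{ij}=\tfrac12\|\mathbf W^T(\mathbf e_i-\mathbf e_j)\|^2\le\tfrac12\|\mathbf W(\mathbf e_i-\mathbf e_j)\|^2=p-(\mathbf W^2)_{ij}\le\iota.$$
Since $|\mathbf W^T|\le1$, Cauchy–Schwarz gives
$$|\mathbf W^T\mathbf V|\ge\tfrac1m\operatorname{tr}(\mathbf V\mathbf W^{2T})\ge q(T)-\iota-q(T+1)=\iota\ge e^{-7n}.\qquad∎$$

#### 5.2.5 Proof of Lemma 5

(i) At a Fourier frequency $\vartheta\in(-\pi,\pi]$, the eigenvalues of $\mathbf W$ and $\mathbf V$ are $(1+2\cos\vartheta)/3$ and $\sin^{2k}(\ell\vartheta/2)$. At least $m/(4\ell)$ frequencies lie in $[\pi/(2\ell),3\pi/(2\ell)]$. There the two eigenvalues are at least $e^{-C/\ell^2}$ and $2^{-k}$. Hence $|\mathbf W^j\mathbf V|\ge e^{-C'k}$ for $j\le4s$, with $C'$ absolute.

By Cauchy–Schwarz, the ratio $\rho(j)=|\mathbf W^{j+1}\mathbf V|/|\mathbf W^j\mathbf V|$ is nondecreasing. Since $|\mathbf V|\le1$, we have $\rho(j)^j\ge e^{-C'k}$ at $j=\lceil s/2\rceil$. This gives the lower bound on the ratio.

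Next, $|1+2\cos\vartheta|/3\le e^{-c\vartheta^2}$. For a large absolute integer $E$, it follows that
$$|\mathbf W^{Es}\mathbf V|\le\max_{x\ge0}(xe^{-cEx})^k\le e^{-(C'+1)k}.$$
Thus $\rho(4s)^{(E-4)s}\le e^{-k}$, which gives the upper bound.

(ii) Let $m'=\lfloor m/2\rfloor$. Let $P_t(x)$ be the entry of $\mathbf W^t$ at cyclic distance $x$, and put $D_t(x)=P_t(x)-P_t(x+1)$ for $0\le x<m'$. Reflection symmetry gives $D_t=\mathbf M^t\mathbf e_0$, where $\mathbf M$ is symmetric, nonnegative and tridiagonal. All entries on its three diagonals equal $1/3$, except possibly the first and last diagonal entries. In particular, $P_t$ is nonincreasing. We claim that

$$D_t(x)\ge e^{-Ck}\qquad\text{for }t\in\{s-1,s\},\ \ 0\le x\le\min\{k\ell,m'-1\}.\tag{7}$$

Grant (7), and note that $P_s(m')\ge P_{s-1}(m'-1)/3$. Then each value $P_s(x)$ with $x\le\min\{k\ell,m'\}$ is at distance at least $e^{-Ck}$ from zero and from all other values of $P_s$. The entries of $\mathbf V$ depend only on cyclic distance, have magnitude at most $1$, and vanish beyond distance $k\ell$. So a sum of disjoint bumps around the points $\pm P_s(x)$ provides $h$.

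It remains to prove (7). Put $Y(u)=(1-u^2)_+^2$ and $Y_{p,b}(x)=Y((x-p)/b)$. We use only bumps with $[p-b,p+b]\subset[0,m'-1]$. On these, $\mathbf M$ acts as the three-point average. We show that, for a large absolute integer $b_0$,

$$\mathbf MY_{p,b}\ge e^{-C/b^2}Y_{p',b'}\qquad\text{if }b\ge b_0\text{ and }|p-p'|+|b-b'|\le10/b.\tag{8}$$

Fix $x$ with $u'=(x-p')/b'\in(-1,1)$, and let $u=(x-p)/b$. Then $|u-u'|\le10/b^2$, and
$$\mathbf MY_{p,b}(x)=Y(u)+\frac13\int_{-1/b}^{1/b}\Big(\frac1b-|\zeta|\Big)Y''(u+\zeta)\,d\zeta.$$
If $1-|u'|\ge10^{-3}$, then $Y(u')\ge10^{-6}$ and the right side is $Y(u')+\mathcal O(b^{-2})$. Otherwise, $Y''\ge0$ almost everywhere on the window of integration, and $Y''\ge4$ on the quarter of the window nearest the origin. The integral term is then at least $1/(6b^2)$, while $|Y(u)-Y(u')|\le0.16/b^2$. In both cases (8) holds.

For a site $x$ and $b\le\ell$, let $p_x(b)$ be the point of $[b,m'-1-b]$ nearest to $x$. It is $1$-Lipschitz in each of $x$ and $b$. Walking to an interior site and waiting there shows that
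$$\mathbf M^{2b_0}\mathbf e_x\ge3^{-2b_0}Y_{p_x(b_0),b_0}.$$
Now use (8) to increase $b$ by $1/b$ per step until it reaches $\ell$. Each full step increases $b^2$ by at least $2$, so the sum of $b^{-2}$ over these steps is $\mathcal O(\log\ell)$. Thus
$$\mathbf M^{j}\mathbf e_x\ge\ell^{-C}Y_{p_x(\ell),\ell}$$
for some $j\le\ell^2$ that does not depend on $x$.

For $x\le k\ell$, use (8) for $t-2j\ge k\ell^2/2$ further steps to move the center from $p_0(\ell)$ to $p_x(\ell)$. Each step moves it by at most $2/\ell$, and the total loss is a factor $e^{-Ck}$. By symmetry of $\mathbf M$,
$$D_t(x)=\langle\mathbf M^{t-j}\mathbf e_0,\mathbf M^j\mathbf e_x\rangle\ge\ell^{-2C}e^{-Ck}\|Y_{p_x(\ell),\ell}\|^2.$$
Since $\log\ell\le k$, this proves (7). ∎

### 5.3 Proof of Theorem 1

Part (a) follows from Lemma 1 with $\Xi_0=0$ and $\alpha=1/4$.

For (b), rescale to $L=1$. Choose $\mu\in(0,1)$ with $\lambda A(\mu)=1$. Choose $\boldsymbol\phi\perp\mathbf 1$ with $\mathbf W\boldsymbol\phi=\pm\lambda\boldsymbol\phi$ and $\|\boldsymbol\phi\|_\infty=1$. Let $Z=\{i:\phi_i=0\}$ and $b=\min_{i\notin Z}|\phi_i|$.

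*Construction.* Fix three bounded functions with bounded Lipschitz derivatives:

- $Q$ is $1$-smooth, and $Q(u)=u^2/2$ for $|u|\le A(1)^2$.
- $P(v)=v$ for $|v|\le\Gamma m/(1-\lambda)$.
- $h=1$ near $0$, and $h(u)=-|Z|/(m-|Z|)$ for $|u|\ge b/2$.

For an integer $t_*$ chosen below, let $H$ be the clock for stepsize $\eta/2$ with marks $0,1,\dots,t_*$. Its iterates are those of $H/2$ with stepsize $\eta$. Put $\omega=\frac12\min\{1,\eta/2\}$. Let $\varsigma$ be a translate of a fixed smooth step, equal to $0$ for $z\le z^{t_*}-\omega$ and to $1$ for $z\ge z^{t_*}$. With $\xi$ uniform on $\{1,\dots,m\}$, define

$$f_0(z,u,v)=\tfrac12H(z)-\big(\mu+\nu(1-\varsigma(z))\big)Q(u)-\nu\varsigma(z)P(v)h(u),$$
$$F_0(\cdot;\xi)=f_0-\delta\phi_\xi\,\chi(z/\omega)\sin u.$$

The noise has mean zero because $\boldsymbol\phi\perp\mathbf 1$. At $\nu=0$, the function $f_0$ is $\max\{1/2,\mu\}$-smooth. We can therefore fix $\nu\in(0,1-\mu)$, independently of $t_*$, so that every $F_0(\cdot;\xi)$ is $1$-smooth for all small $\delta>0$.

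*Growth.* Consider the event, of probability $m^{-m}$, that the first sample of client $i$ is $i$ for every $i$. By Lemma 2(iii), $\varsigma'=0$ at all queries, and the noise acts only at the first query. So all clients follow the clock.

Before time $t_*$, we have $v=0$ and the dynamics of $u$ are linear. Thus $\mathbf u^t=\pm r_t\boldsymbol\phi$, where $\lambda\eta\delta\le r_1\le\Gamma A(1)\delta<1$ for small $\delta$, and
$$r_{t+1}=\lambda A(\mu+\nu)\,r_t\ge(1+\lambda\Gamma\nu)\,r_t.$$
Let $t_*$ be the first time at which this recursion gives $r_t\ge1$. Then $r_{t_*}\le A(1)$, so all iterates stay where $Q$ is quadratic.

*Persistence.* From time $t_*$ on, the curvature in $u$ is $-\mu$. Each query has $u=0$ if $i\in Z$, and $|u|\ge b$ otherwise. Hence $h'=0$ at every query, and $r_t=r_{t_*}$ forever.

The values of $h$ at the clients form a fixed vector $\mathbf h\perp\mathbf 1$ with $\|\mathbf h\|\le m$, and $\mathbf v^{t+1}=\mathbf W(\mathbf v^t+\nu\Gamma\mathbf h)$. So all local $v$-iterates are bounded by $\Gamma m/(1-\lambda)$, and they stay where $P$ is linear.

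For $t\le t_*$, we have $|\partial_zf_0|=1/2$ at every client and at the average. For $t\ge t_*$, clients outside $Z$ have $|\partial_uf_0|\ge\mu b$. Clients in $Z$ and the average have $u=0$, so $|\partial_vf_0|=\nu$ there. All these gradients therefore have norm at least $\epsilon_0=\min\{1/2,\mu b,\nu\}$.

*Probability and scale.* Sum $m^m$ copies of $F_0$, with separate variables and independent samples. The sum is $1$-smooth, and its copies evolve independently. With probability at least $1-1/e$, the event above occurs in some copy. Choose $\delta$ so small that the total noise level is at most $\beta\epsilon_0/2$. This determines $t_*$ and a finite bound $\Delta_0$ on the gap. Rescaling with $\hat\epsilon=2\epsilon/\epsilon_0$ proves (b), with $N_0=4\Delta_0/\epsilon_0^2$. ∎

In this proof, $N_0$ is bounded in terms of $\mathbf W$, $\beta$, upper bounds on $K$ and $\eta$, and positive lower bounds on $\eta$, $\mu$ and $1-\mu$.

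### 5.4 Proof of Proposition 1

For the upper bound, take $K=1$ and $\kappa=\eta L=\min\{1-\lambda,1/8\}$. Then $\lambda A<1$, so $L^2\Xi_t\le C_{\mathbf W}\sigma^2$. In (4), choose $\alpha$ small and then $\beta_0$ small. For large $N$, we get
$$\frac{T^*}N\le\frac1{\kappa(1-4\kappa)}+1\le\frac1{1-\lambda}+16.$$

For the lower bound, we may assume $L=1$ and $\lambda\ge1/2$. Suppose first that $\Gamma\ge(1-\lambda)/\lambda^2$. The bounds on $A$ in Section 3 show that the root of $\lambda A(\mu)=1$ lies in $[(1-\lambda)/\bar K^2,\lambda]$. Also $\eta\in[(1-\lambda)/\bar K^2,1]$. So Theorem 1(b) applies with one $N_0$ for all such parameters, and they never reach accuracy $\epsilon$.

Suppose instead that $\Gamma<(1-\lambda)/\lambda^2$. Use the clock alone, with marks $0,\dots,T$, rescaled by some $\hat\epsilon$ slightly larger than $\epsilon$. Its gap is at most $\hat\epsilon^2(1+T\Gamma)$. Since $\lambda^2/(1-\lambda)\ge1/(1-\lambda)-2$, this is at most $\Delta$ for large $N$ and $T\le(1/(1-\lambda)-3)N$. ∎

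### 5.5 Proof of Theorem 2

**Upper bound.** Put $n=64N$, and take an integer $T\ge\max\{\tau(2n),\,n,\,48n\sigma^2/\epsilon^2\}$. Run DSGD with $\kappa=\eta L=n/(8T)$. We claim that
$$\Xi_t\le\eta^2\sigma^2/(2\kappa)\qquad\text{for }t\le T.\tag{9}$$

If $m\le e^n$, then $\lambda^{2T}\le mq(T)\le e^{-n}$. So $\lambda A\le e^{-3\kappa}$, and (3) gives (9).

If $m>e^n$, put $p(r)=(\mathbf W^{2r})_{ii}=\frac1m\sum_k\lambda_k^{2r}$. Then $p(T)\le e^{-n/2}$. Jensen's inequality gives $p(r)\le p(T)^{r/T}\le e^{-4\kappa r}$ for $r\le T$.

We use the Efron–Stein inequality [17, Theorem 3.1], applied coordinatewise. It states that a square-integrable function $X$ of independent variables satisfies
$$\mathbb E\|X-\mathbb EX\|^2\le\tfrac12\sum_l\mathbb E\|X-X^{(l)}\|^2,$$
where $X^{(l)}$ is obtained by resampling variable $l$.

Resample the draw of client $j$ in round $t-r$. Its trained model changes by a vector $\mathbf d$ with $\mathbb E\|\mathbf d\|^2\le2\eta^2\sigma^2$. Later local steps are $(1+\kappa)$-Lipschitz, and the gossip weights are nonnegative. So $\mathbf x^t(i)$ changes by at most $e^{\kappa r}(\mathbf W^r)_{ij}\|\mathbf d\|$. Therefore
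$$\mathbb E\|\mathbf x^t(i)-\mathbb E\mathbf x^t(i)\|^2\le\eta^2\sigma^2\sum_{r=1}^te^{2\kappa r}p(r)\le\frac{\eta^2\sigma^2}{2\kappa}.$$
By transitivity, all clients have the same expected model. This gives (9).

Now (4) with $\alpha=1/4$ bounds the average squared gradient by $32L\Delta/n+24n\sigma^2/T\le\epsilon^2$.

**Lower bound.** Let $n$ be large, and assume the conditions of (b) with $n$ in place of $cN$. We construct a loss with an absolute smoothness constant $C_0$, gap at most $Cn$, and noise level at most $e^{-n}/4$. Its gradient is bounded by $C$, and has norm at least $1/2$ at $\bar{\mathbf x}^t$ for $t<\max\{n,\tau(n)\}$. Applying this to the stepsizes $\eta_tL/C_0$, and rescaling with $\hat\epsilon=4\epsilon$, $\hat L=L/C_0$ and $n=cN$, proves (b).

If $\tau(n)\le n$, the clock with marks $0,\dots,\lceil n\rceil$ suffices. Otherwise, put $T=\tau(n)-1$. Lemma 4 gives $T\le e^{6n}$. If $\sup_t\eta_t\le e^{-8n}$, then $\sum_{t<T}\Gamma_t\le1$, and the clock with marks $0,\dots,T$ suffices. We may therefore assume $\eta_0,\eta_1,\eta_2\ge e^{-9n}$.

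*Choice of marks.* Apply Lemma 3 with $J=1$, $s_1=2$, $R=3$, and the matrix $\mathbf V$ of Lemma 4. The radii $r_t$ do not depend on the clock, so we may use them to choose its marks. Call a round $t<T$ *low* if $t\le2$ or $r_t<1/2$. Mark $t$ and $t+1$ for every low round $t$, and also mark $T$. Each low round then forms its own interval between consecutive marks.

*Cost of the clock.* For $3\le t<T$, put
$$d_t=\log(1/\rho_t)\ge0,\qquad g_t=\log\frac{\min\{r_t^+,2\}}{\min\{r_t,2\}}\ge0.$$
Lemmas 3 and 4 give $\sum_td_t\le Cn$ and $r_3\ge e^{-Cn}$. Moreover,
$$\log\min\{r_{t+1},2\}\ge\log\min\{r_t,2\}+g_t-d_t.$$
Summing over $t$ gives $\sum_tg_t\le Cn$.

If $r_t\le1$, then (5) gives $g_t\ge\frac12\min\{1,\Gamma_t\}$. So the intervals in which every $r_t\le1$ contribute at most $Cn$ in Lemma 2(ii). The first three rounds contribute at most $3$.

Every remaining interval contains a time with $r_t>1$. It ends either at $T$ or at the start of a low round. In the second case the radius falls below $1/2$, so the $d_t$ in that interval sum to at least $\log2$. There are thus at most $Cn$ such intervals, and each contributes at most $1$. Hence $H(0)-\inf H\le Cn$.

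*Gradient at the average.* Consider the clock intervals $[z^{t_j},z^{t_{j+1}}]$ that span several rounds and have length at least $1$. On each, let $\varsigma$ be a smooth bump that vanishes within $1/4$ of the ends and equals $1$ at distance at least $1/2$ from both ends. Let $\varsigma=0$ elsewhere. Its first two derivatives can be bounded by an absolute constant. Introduce a new coordinate $v$, and add to every sample loss the term
$$\varsigma(z)\,\chi(4\|\mathbf b\|^2)\sin v.$$

In low rounds, $\varsigma=0$ at every query. In the other rounds before $T$, $\|\mathbf b\|\ge1/2$ at every query. So the clients are unaffected up to time $T$, and $v$ stays zero.

The average model has $\mathbf b=\mathbf 0$, because $\mathbf V$ has zero column sums. At the average, therefore, $\partial_zf=H'(z^t)$ and $\partial_vf=\varsigma(z^t)$. If $z^t$ is within $1/2$ of a marked clock value, the formula for $H'$ gives $|H'(z^t)|\ge1/2$. Otherwise $\varsigma(z^t)=1$. Thus $\|\nabla f(\bar{\mathbf x}^t)\|\ge1/2$ for all $t\le T$. ∎

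### 5.6 Proof of Theorem 3

We normalize as in the preceding lower bound, with $C_0\ge1$, so that $\Gamma\le1$. Put $T=\lfloor\min\{nm^2,e^n\}\rfloor$. For a large absolute constant $D$, put $\ell=\lceil D/\sqrt\Gamma\rceil$. Then $D^2\le\Gamma\ell^2\le4D^2$.

If $\Gamma\le e^{-n}$ or $m<10\ell$, then $T\Gamma\le400D^2n$, and the clock with marks $0,\dots,T$ suffices. Otherwise $\eta\ge e^{-3n}$, and $\ell\le e^n$ for large $n$.

For $j=1,\dots,J=\lceil2n\rceil$, put $k_j=2^j\lceil n\rceil$ and $s_j=k_j\ell^2$. Take $\mathbf V_j$ from Lemma 5. Mark all times up to $2s_1$, and every $s_j$. Apply Lemma 3 with $R=4C_1D^2+1$. The resulting gap is at most
$$2s_1\Gamma+J+JR+C=\mathcal O(n).$$

Fix a block $j$ and drop the index. By (5) and Lemma 5(i), $r_{s+1}\le\Gamma$ and
$$r_{t+1}\le\Big(1-\frac1{C_1\ell^2}\Big)(r_t+\Gamma)\qquad(s<t\le4s).$$
Induction gives $r_t\le C_1\ell^2\Gamma\le R-1$ in this range.

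In the other direction, $r_t^+\ge r_t$, so Lemmas 3 and 5 give
$$r_t\ge e^{-Cn}e^{-C_1k}|\mathbf W^{t-s}\mathbf V|\ge e^{-C_2k}\qquad(s<t\le4s),$$
where $C_2$ does not depend on $D$. Choose $D\ge C_1$ with $D^2\ge\max\{4C_1,8C_2\}$. For $t\ge3s/2$ we then have $\rho_t\ge1-\Gamma/4$, and (5) yields
$$r_{t+1}\ge(1-\Gamma/4)(1+\Gamma)\min\{r_t,1\}\ge(1+\Gamma/2)\min\{r_t,1\}.$$
Since $(1+\Gamma/2)^{s/2}\ge e^{\Gamma s/8}\ge e^{C_2k}$, the radius reaches $1$ by time $2s$ and stays at least $1$.

Thus $1\le r_t\le R-1$ for $2s\le t\le4s$. At these times, every client's gradient in this block has norm $\psi(r_t)=1$. The intervals $[2s_j,4s_j]$ cover all times from $2s_1$ to $T$. Up to time $2s_1$, every client has $|\partial_zf|=1$. Rescaling completes the proof. ∎

## 6 Concluding Remarks

Identical data do not free DFedAvgM from its network. On every graph, the worst-case stepsize is limited by $\lambda A(L)=1$, so the last term of (1) is necessary at high accuracy even for very weak noise. On a long ring, in the stepsize range of Theorem 3, the price is exponential and every client pays it.

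These are worst-case statements about the unquantized algorithm. The hard loss depends on the chosen parameters, its noise depends on the model, and the constructions use exact cancellations. We do not claim that they explain any particular experiment. The boundary $\lambda A=1$, adaptive stepsizes, and moderate accuracy on networks without symmetry are not settled here.
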